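# Exact Emergence of Invariance and Disentanglement from Minimal Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Achille and Soatto proposed that a deep network that fits its data with little information in its weights is driven toward an invariant and disentangled representation. Existing bounds limit the information in the activations, but do not say which representation is learned. We determine it for the minimizer of their objective, in nonlinear networks of fixed width and large depth trained on $N$ samples of a realizable task.

For every monotone finite-precision activation, and every prior bounded below by a multiple of a Gaussian, each layer after the first $O(\log^2N)$ takes exactly as many values over the whole input space as the minimal sufficient statistic. It agrees with that statistic outside a set of probability $\tilde O(1/N)$, so it discards all nuisances at once. For batch-normalized ReLU networks of width $d$ with a wide log-uniform prior, in exact arithmetic, all but $\tilde O(d)$ layers are exponentially close to binary codes of the shortest possible length. With $2^k$ equiprobable classes, each unit copies one of $k$ bits that are independent of one another and of every nuisance, up to $\tilde O(1/N)$ nats. Both results come from a sharp duality between the information in the weights and the sizes of the hidden representations.

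## 1. Introduction

A trained network can be described by what its weights record about the training set, or by what its activations record about a new input. Learning theory studies the first, because it controls generalization. Representation learning studies the second. It asks that hidden layers keep what the task needs, discard nuisances, and divide the remainder among independent units.

Achille and Soatto (2018) proposed that the first description governs the second. They introduced an Information Bottleneck (IB) Lagrangian for the weights, and bounded the information and total correlation of the activations by the information in the weights. Such an upper bound leaves room for representations that are far from invariant. The loss does not exclude them either, since a network can carry a nuisance through all its hidden layers and ignore it at the output. This leaves a question: *When a network fits its data with as little information in the weights as possible, what do its hidden layers retain about an unseen input?*

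We answer it for deep networks of fixed width, with no penalty on the activations and no knowledge of the nuisances. We show that:

(a) Each layer has a price that increases strictly with the size of its representation. For every weight distribution, the information in the weights is at least the sum of these prices, and this is sharp up to an additive polylogarithmic term (Propositions 4.1 and 5.2).

(b) At finite precision, the deep layers of the optimal network are the minimal sufficient statistic of the task, up to the test error. This holds for Gaussian priors and for noisy labels (Theorem 4.2). For two classes it also holds for batch-normalized ReLU networks in exact arithmetic (Theorem 5.1).

(c) Under a truncation of the log-uniform prior of Achille and Soatto, batch-normalized ReLU networks learn a binary code of minimal length, at a depth nearly linear in the width. For $2^k$ equiprobable classes this code is invariant and disentangled (Theorem 5.3).

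The mechanism is that random layers sometimes merge inputs. Fitting the data forces the network to keep the classes apart, and each further distinction has to be paid for again in every layer. Under the log-uniform prior, each unit nearly copies a random unit of the preceding layer. Features are then inherited like alleles in a Wright–Fisher population, and those that the task does not need go extinct.

Our results concern exact and approximate minimizers of the objective. We do not prove that stochastic gradient descent finds them.

### 1.1 Related work

The IB is due to Tishby et al. (1999). Whether trained networks compress their activations has been disputed on empirical grounds (Shwartz-Ziv and Tishby, 2017; Saxe et al., 2018), including at finite precision (Lorenzen et al., 2022). The bound of Achille and Soatto (2018) assumes log-normal weight noise and approximately Gaussian activations. Achille et al. (2019) relate the Fisher information of the weights to an effective information in the activations. Neither identifies the learned representation.

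Neural collapse (Papyan et al., 2020) is a geometric form of minimality. Súkeník et al. (2025) prove approximate collapse of the training set at global optima of deep regularized ResNets and transformers. Gawade et al. (2026) derive a geometric collapse law from the kernel equations of Bayesian deep linear networks. Hui et al. (2022) stress that collapse of the training set need not extend to test data. Our statements concern the test distribution, nonlinear networks and the exact posterior.

The idea that a per-layer cost dominates at large depth comes from Jacot (2023). There the cost is a weight norm and it measures a rank. Here it measures a number of states or bits, which is what yields invariance.

Existing guarantees of disentanglement use, for example, a cost on the activities (Whittington et al., 2023) or a bottleneck matched to the latent factors (Gutheil et al., 2026). We use neither. We measure disentanglement by total correlation, as Achille and Soatto do.

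Three ingredients of our proofs are borrowed. The change of measure in Proposition 3.2 is the standard one for Gibbs posteriors (Zhang, 2006). Bounding the evidence by the prior mass of a small teacher follows Buzaglo et al. (2024). The chain of signed copies, recentering and ReLU in Lemma A.5 was introduced as a simplified model of batch normalization by Nachum et al. (2024), who studied its clustering. We show that the log-uniform prior produces this chain, and that its genealogy is the classical Wright–Fisher one (Kingman, 1982).

## 2. Preliminaries

The dataset $\mathcal D=\{(x_i,y_i)\}_{i=1}^N$, with $N\ge2$, consists of independent samples from $p(x,y)$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y$ is finite. Logarithms are natural, and $a\wedge b=\min(a,b)$. The total correlation of a discrete vector $c$ is $\mathrm{TC}(c)=\sum_jH(c_j)-H(c)$.

### 2.1 Networks and the Lagrangian of the weights

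A network has three parts:

- a **front end** of arbitrary architecture, with output $z^0(x)\in\mathbb R^d$;
- a **trunk** of $L$ fully connected layers $z^1,\dots,z^L$ of width $d$;
- an affine softmax **head** $q_w(y|x)$ that reads $z^L$.

The three parts are independent under the prior $p(w)$. The prior of the front end is arbitrary, and all other parameters are i.i.d. We write $\mathbb P_w$ and $\mathbb E_w$ for probability and expectation under the prior.

A training algorithm returns a distribution $q=q(w|\mathcal D)$. The **information in the weights** is $\mathrm{KL}(q\|p)$, and the IB Lagrangian of the weights is
$$
\mathcal L(q)=\mathbb E_{w\sim q}\sum_{i=1}^N-\log q_w(y_i|x_i)+\beta\,\mathrm{KL}(q\|p).
$$
Its minimizer is the Gibbs distribution $q^*(w|\mathcal D)\propto p(w)\prod_iq_w(y_i|x_i)^{1/\beta}$. A plain $\mathbb E$ denotes expectation over the dataset and the trained weights.

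### 2.2 Tasks, nuisances and test error

We assume that $x\mapsto p(\cdot|x)$ takes $K\ge2$ distinct values $P_1,\dots,P_K$, the rarest with probability $\rho>0$. The index $y^*(x)$ of this value is the **minimal sufficient statistic**. If the labels are deterministic, we identify $\mathcal Y$ with $\{1,\dots,K\}$, so that $y^*=y$. Throughout, either $\beta>1$, or the labels are deterministic and $\beta>0$.

A **nuisance** is a random variable $n$, jointly distributed with the test pair, that is independent of $y$. Since $y^*$ is a function of every sufficient representation $z$, the least possible value of $I(z;n)$ among them is $I(y^*;n)$. For deterministic labels this is zero.

We compute the information in the activations with the weights held fixed. This is the stronger notion of invariance: $w$ is independent of $n$, so $I(z;n)\le I(z;n|w)$.

Let $\delta=\frac13\min_{a\ne b}\|P_a-P_b\|_1$, and define the test error
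$$
\mathrm{err}(w)=\Pr_x\big(\|q_w(\cdot|x)-p(\cdot|x)\|_1\ge\delta\big).
$$
We also need the constant
$$
h=\min\Big\{1-\sum_{y:P_a(y)>0}P_a(y)^{1-1/\beta}P'(y)^{1/\beta}\ :\ a\le K,\ \|P'-P_a\|_1\ge\delta\Big\},
$$
where $P'$ ranges over distributions on $\mathcal Y$. The minimized expression is nonnegative for all $P'$ and vanishes only at $P'=P_a$. This follows from Hölder's inequality if $\beta>1$, and is immediate for point masses. Hence $h>0$ by compactness.

For deterministic labels, $h=1-(2/3)^{1/\beta}$, and $\mathrm{err}(w)$ is the probability that the correct label receives mass at most $2/3$.

## 3. Properties of networks with minimal weights

We first show that a representation which is small and supports an accurate prediction has the properties we want. Call a statistic $v(x)$ **decisive** for $w$ if
$$v(x)=v(x')\ \Longrightarrow\ \|q_w(\cdot|x)-q_w(\cdot|x')\|_1\le\delta.$$
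Every trunk layer is decisive. Let $\psi(e)=H_b(e)+e\log K$, where $H_b$ is the binary entropy.

**Proposition 3.1 (Small representations, Appendix A.1).** *Let $v$ be decisive for $w$, and let $e=\mathrm{err}(w)$.*

*(a) If $v$ takes fewer than $K$ values, then $e\ge\rho$.*

*(b) If $v$ takes exactly $K$ values and $e<\rho$, then a relabeling of $v$ equals $y^*$ with probability at least $1-e$. For every nuisance $n$,*
$$
I(v;y)\ge I(x;y)-\psi(e),\qquad I(v;x)\le I(y^*;x)+\psi(e),\qquad I(v;n)\le I(y^*;n)+\psi(e).
$$

*(c) If the labels are deterministic, $v\in\{0,1\}^k$ and $e\le1/2$, then for every nuisance $n$,*
$$
I(v;n)+\mathrm{TC}(v)\le k\log2-H(y)+\psi(e).
$$

It remains to show that training produces small layers. Suppose that each layer has a **size** $\kappa_\ell(w)\in\{1,2,\dots,\infty\}$. Fix a target size $\kappa^*$ and a nondecreasing **price** $\lambda\ge0$ on $\{1,\dots,\kappa^*+1\}$, with gap
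$$\gamma=\lambda(\kappa^*+1)-\lambda(\kappa^*)>0.$$
Let $\mathcal G$ be the set of weights with $q_w(y|x)\ge e^{-1/N}p(y|x)$ for all $x,y$. We consider three properties, with constants $J,C\ge0$.

**(P1)** *Large layers are expensive:* $\ \mathbb E_w\exp\sum_{\ell=1}^L\lambda\big(\kappa_\ell\wedge(\kappa^*+1)\big)\le e^J$.

**(P2)** *The target price is attainable:* $\ \mathbb P_w(\mathcal G)\ge e^{-L\lambda(\kappa^*)-C}$.

**(P3)** *Smaller layers underfit:* there is a set $\mathcal W$ with $\mathbb P_w(\mathcal W)\le e^{-L\lambda(\kappa^*+1)}$, outside which $\min_\ell\kappa_\ell<\kappa^*$ implies $hN\,\mathrm{err}(w)\ge2L\lambda(\kappa^*+1)$.

By the Donsker–Varadhan inequality $\mathbb E_qF\le\mathrm{KL}(q\|p)+\log\mathbb E_we^F$, property (P1) gives, for every $q$, the **duality**
$$
\sum_{\ell=1}^L\mathbb E_{w\sim q}\,\lambda\big(\kappa_\ell\wedge(\kappa^*+1)\big)\le\mathrm{KL}(q\|p)+J.\tag{1}
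$$
Property (P2) says that (1) is sharp: the prior conditioned on $\mathcal G$ solves the task with information at most $L\lambda(\kappa^*)+C$.

Let $T(w)$ be the number of layers with $\kappa_\ell\ne\kappa^*$, except that $T=L$ on $\mathcal W$.

**Proposition 3.2 (Minimal weights give minimal layers, Appendix A.2).** *Assume (P1)–(P3), and let $\Xi\ge J+C+1/\beta+\log2$.*

*(a) For $w\sim q^*$ and every $r\ge0$, with probability at least $1-e^{-r}$,*
$$\gamma T+\tfrac h2N\,\mathrm{err}(w)\le\Xi+r.$$

*(b) For any algorithm with $\mathbb E[\mathcal L(q)-\mathcal L(q^*)]\le g$,*
$$\mathbb E\big[\gamma T+\tfrac h2N\,\mathrm{err}(w)\big]\le\Xi+g/\beta.$$

*(c) The optimal value satisfies $\big|\mathbb E\mathcal L(q^*)-NH(y|x)-\beta L\lambda(\kappa^*)\big|\le\beta\,\Xi$.*

The same rate $\lambda(\kappa^*)$ must appear in (P1) and (P2). A duality that lost a constant factor would add a term proportional to $L$ to $\Xi$. The next two sections prove matching rates.

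## 4. Duality at finite precision

**Modeling assumptions.** The activation $\phi:\mathbb R\to\mathbb R$ is nondecreasing and nonconstant. It takes finitely many values, each on an interval with nonempty interior. Examples are the threshold function and any clipped and rounded ReLU or tanh. The layers are
$$z^\ell=\phi(W^\ell z^{\ell-1}+b^\ell)\in\mathcal S:=\phi(\mathbb R)^d,$$
with $z^0\in\mathcal S$ and $d\ge K$. The input space is arbitrary.

The prior of each trunk and head parameter is **regular**: its density is at least $a e^{-w^2/a}$ for some $a>0$. Gaussian, Laplace and Cauchy priors are regular.

Finally, the task is **realizable**: with positive prior probability, each value of $y^*$ is strictly linearly separable from the others in the features $z^0$. These features may contain any amount of information about nuisances.

The size of a layer is its number of states, $\kappa_\ell=|z^\ell(\mathcal X)|$, and the target is $\kappa^*=K$. Let $S_M(t)$ be the largest prior probability, over sets of $M$ states, that $t$ consecutive layers are injective on the set.

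**Proposition 4.1 (The price of a state, Appendix A.3).** *For $1\le M\le d+1$, the limit*
$$\lambda(M)=-\lim_{t\to\infty}\tfrac1t\log S_M(t)$$
*exists, is finite, and is strictly increasing in $M$. For $L\ge5$, (P1) holds with $J=O(\log L)$, and (P2) holds with $C=O(\log^2N)$.*

Constants in this section may depend on everything except $N$, $L$ and $r$.

**Theorem 4.2 (Emergence of invariance, Appendix A.3).** *There are constants $c_1,C_1>0$ with the following property. Let $5\le L\le c_1N$ and $r\ge0$. With probability at least $1-e^{-r}$ over $\mathcal D$ and $w\sim q^*$,*
$$
\mathrm{err}(w)\le\frac{C_1(\log^2N+r)}N,\qquad\text{and}\qquad |z^\ell(\mathcal X)|=K\quad\text{for every layer }\ell>C_1(\log^2N+r).
$$
*Each of these layers satisfies the conclusions of Proposition 3.1(b). Moreover,*
$$\mathbb E\mathcal L(q^*)=NH(y|x)+\beta L\lambda(K)+O(\log^2N).$$

Thus the deep layers are sufficient, minimal, and maximally insensitive to every nuisance, each up to $\tilde O(1/N)$ nats. The count of states is exact and includes all unseen inputs, although each layer has room for at least $2^d$ states.

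## 5. Batch normalization and disentanglement

We now remove the rounding of the activations.

**Modeling assumptions.** The input space is finite, with $p(x)\ge e^{-m}$ for some $m\ge1$. For a nonconstant function $f$ on $\mathcal X$, let $\bar f$ and $\mathrm{sd}(f)$ be its mean and standard deviation under $p(x)$. Put $\mathrm{BN}f=(f-\bar f)/\mathrm{sd}(f)$. This is batch normalization with population statistics and no learned affine parameters. The layers are
$$
u^\ell_i=\mathrm{BN}\Big(\sum_{j=1}^dW^\ell_{ij}z_j^{\ell-1}\Big),\qquad z_i^\ell=(u_i^\ell)_+.
$$
The front end supplies units $u^0_i$ of mean zero and variance one, and $z^0_i=(u^0_i)_+$. Each $z^\ell_j$ is nonconstant, so the layers are almost surely well defined.

A **bit** is a nonconstant function $c:\mathcal X\to\{0,1\}$. A unit $u$ **detects** $c$ if $u<0$ where $c=0$, and $u>\overline{u_+}$ where $c=1$. A bit that is linearly separable at some layer can be detected finitely many layers later (Remark A.6).

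### 5.1 Two classes and general priors

**Theorem 5.1 (Exact collapse, Appendix A.4).** *Let $K=2$, $d\ge1$ and $L\ge3$, and let the prior be regular and symmetric. Suppose that $u_1^0$ detects $\mathbf 1\{y^*=1\}$ with positive prior probability. There is a constant $C_1$, independent of $N,L,r$, such that with probability at least $1-e^{-r}$ over $\mathcal D$ and $w\sim q^*$,*
$$\mathrm{err}(w)\le C_1(\log^2N+r)/N,$$
*and every layer $\ell>C_1(\log^2N+r)$ takes exactly two values.*

Proposition 3.1(b) applies to these layers as soon as the error bound is below $\rho$.

### 5.2 The log-uniform prior

The constants above can be exponential in the width, or worse. The log-uniform prior gives nearly linear ones, and it also determines the form of the code.

Let each trunk and head parameter have a uniform sign and an independent log-magnitude that is uniform on $[\log\omega-R,\log\omega]$. This is a proper version of the prior $p(w)\propto1/|w|$. The trunk does not depend on the scale $\omega$. Put
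$$\Theta=4de^m,\qquad\eta=\Theta^{-18L}.$$

We say that layer $\ell$ is a **$j$-bit code** $c=(c_1,\dots,c_j)$ if each unit $u_i^\ell$ is within $\eta$, at every input, of one of the functions $\pm\mathrm{BN}c_1,\dots,\pm\mathrm{BN}c_j$. Its size $\kappa_\ell$ is the least such $j$, or $\infty$ if there is none. The price is
$$
\lambda(j)=-\sum_{i=1}^{j-1}\log\Big(1-\frac id\Big).
$$

**Proposition 5.2 (The price of a bit, Appendix A.5).** *Let $k\ge1$ be an integer, let $L\ge2$, and suppose that*
$$
d\ge4(k+1)^2,\qquad R\ge R_0:=m\,(2dL)^{k+5}e^{2(k+1)^2m/d}.\tag{2}
$$
*Then (P1), and hence the duality (1), holds with $\kappa^*=k$ and $J=\log(R/2)$.*

A $j$-bit code satisfies $I(c;x)+\mathrm{TC}(c)=\sum_iH(c_i)\le j\log2$. So the size controls the same sum of information and total correlation that Achille and Soatto considered. Here the weight distribution is arbitrary, and no Gaussian approximation is made.

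**Theorem 5.3 (Emergence of disentanglement, Appendix A.6).** *Let the labels be deterministic, let $k=\lceil\log_2K\rceil$, and let $b:\mathcal Y\to\{0,1\}^k$ be injective. Let $e^{-C_0}>0$ be the prior probability that $u_j^0$ detects $b_j(y^*(x))$ for every $j\le k$. Assume $L\ge2$, condition (2), and*
$$
N\ge\frac{2(k+1)^2L}{h\rho d},\qquad\frac2\rho\log(KN)\le\omega\le e^L.
$$
*For $r\ge0$ put*
$$
\Xi=C_0+3K(k+1)\log R+\frac1\beta,\qquad T_r=\frac dk(\Xi+r),\qquad e_r=\frac{2(\Xi+r)}{hN}.
$$
*If $T_r<L$, the following hold with probability at least $1-e^{-r}$ over $\mathcal D$ and $w\sim q^*$.*

*(a) $\mathrm{err}(w)\le e_r$.*

*(b) All but at most $T_r$ layers are $k$-bit codes. For each such code $c$ and every nuisance $n$,*
$$
I(c;n)+\mathrm{TC}(c)\le k\log2-H(y)+\psi(e_r).\tag{3}
$$

*(c) Every layer $\ell>T_r$ is within $e^{-L}$, in each coordinate, of a function of one such code.*

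With $2^k$ equiprobable classes, the right side of (3) is $\psi(e_r)$. Each unit then copies one of $k$ bits, and these bits are nearly independent of each other and of every nuisance. For any other number of equiprobable classes, the right side exceeds $\psi(e_r)$ by less than one bit.

The constant $C_0$ is small whenever the task has a small teacher.

**Proposition 5.4 (Cost of the front end, Appendix A.7).** *Let the front end consist of a fixed number of layers of the same kind and with the same prior as the trunk, the first reading at most $d$ input coordinates. Suppose that a subnetwork with $s_0$ nonzero weights computes the $k$ detectors. Under (2), for all sufficiently large $L$,*
$$C_0\le s_0\log R+O(1).$$
*The $O(1)$ term and the threshold on $L$ depend only on that subnetwork and on the data distribution.*

For a fixed task and $R=R_0$, the number of exceptional layers is therefore $O\big(d(\log(dL)+r)\big)$, and the test error is $O\big((\log(dL)+r)/N\big)$.

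**Remark 5.5 (Residual digits).** In exact arithmetic, a difference of size $e^{-L}$ can still carry Shannon information. Any fixed amount of noise removes it. If $\xi$ is an independent standard Gaussian vector, each layer in (c) satisfies
$$
I(z^\ell+\sigma\xi;n)\le I(c;n)+I(z^\ell+\sigma\xi;x\,|\,c)\le I(c;n)+\frac{de^{-2L}}{2\sigma^2}.
$$
The last step bounds the conditional information by the KL divergence between two Gaussians.

## 6. Discussion and conclusion

In the networks studied here, minimizing the information in the weights selects the minimal sufficient statistic, or a shortest binary code for the label. Every unnecessary distinction is charged once per layer, so depth turns a weak preference of the prior into an exact constraint. Invariance arises for a wide class of priors. Our disentanglement result uses the log-uniform prior, which charges for each distinct feature.

Several questions remain open. Theorems 4.2 and 5.1 give no practical bound on the required depth. Theorem 5.3 needs more layers than units, and a range of magnitudes far wider than in ordinary training. We do not know whether Theorem 5.1 extends to more than two classes. Finally, Proposition 3.2(b) transfers the conclusions, for most layers, to any algorithm whose optimization gap is $o(\beta\gamma L)$ and $o(\beta N)$, but we do not know an efficient one.

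## Appendix A. Proofs of theorems

### A.1 Small representations

*Proof of Proposition 3.1.* Take two inputs that have the same value of $v$ and are not errors. Their true label distributions are at $\ell_1$ distance less than $3\delta$, so they have the same $y^*$. Hence some function $\varphi$ satisfies $\Pr(\varphi(v)\ne y^*)\le e$.

If $\varphi(v)$ misses a value of $y^*$, then $e\ge\rho$. This proves (a).

In case (b), it follows that $\varphi$ is a bijection. Since $e<\rho\le1/2$, Fano's inequality bounds both $H(y^*|v)$ and $H(v|y^*)$ by $\psi(e)$. For any variable $U$,
$$I(v;U)\le I(y^*;U)+H(v|y^*),$$
and the same holds with $v$ and $y^*$ exchanged. Together with $I(y^*;y)=I(x;y)$, this gives (b).

For (c), the independence of $n$ and $y$ gives
$$
I(v;n)\le I(v,y;n)=I(v;n|y)\le H(v|y)=H(v)-H(y)+H(y|v).
$$
Add $\mathrm{TC}(v)\le k\log2-H(v)$, and bound $H(y|v)$ by Fano's inequality. ∎

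### A.2 Minimal weights give minimal layers

*Proof of Proposition 3.2.* Let $\Delta(w)=\sum_i\log\frac{p(y_i|x_i)}{q_w(y_i|x_i)}$. For fixed $w$, the definition of $h$ gives
$$
\mathbb E_{\mathcal D}\,e^{-\Delta/\beta}\le(1-h\,\mathrm{err}(w))^N\le e^{-hN\mathrm{err}(w)}.
$$
Let $F=\sum_\ell\lambda(\kappa_\ell\wedge(\kappa^*+1))$ outside $\mathcal W$, and $F=L\lambda(\kappa^*+1)$ on $\mathcal W$. Put $\Phi=F+hN\,\mathrm{err}$. By (P1) and (P3),
$$
\mathbb E_{\mathcal D}\mathbb E_w\,e^{\Phi-\Delta/\beta}\le\mathbb E_we^F\le e^J+1\le2e^J.\tag{4}
$$

For every $w$ we have
$$
\Phi\ge L\lambda(\kappa^*)+\gamma T+\tfrac h2N\,\mathrm{err}.\tag{5}
$$
Indeed, $F=L\lambda(\kappa^*)+\gamma T$ if $w\in\mathcal W$ or if all sizes are at least $\kappa^*$. In the remaining case, $F\ge0$, and (P3) gives $\frac h2N\,\mathrm{err}\ge L\lambda(\kappa^*)+\gamma L$.

On $\mathcal G$ we have $\Delta\le1$. So for every dataset, (P2) gives
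$$
Z:=\mathbb E_we^{-\Delta/\beta}\ge e^{-L\lambda(\kappa^*)-C-1/\beta}.\tag{6}
$$
The density of $q^*$ with respect to the prior is $e^{-\Delta/\beta}/Z$. Therefore (4)–(6) give $\mathbb E\exp(\gamma T+\frac h2N\,\mathrm{err})\le e^\Xi$, and Markov's inequality proves (a).

For a general algorithm, apply the Donsker–Varadhan inequality to $\Phi-\Delta/\beta$ and average over $\mathcal D$. Jensen's inequality and (4) give
$$
\mathbb E\Phi\le\beta^{-1}\big(\mathbb E\mathcal L(q)-NH(y|x)\big)+J+\log2.
$$
By (6),
$$\beta^{-1}\big(\mathbb E\mathcal L(q^*)-NH(y|x)\big)=-\mathbb E\log Z\le L\lambda(\kappa^*)+C+1/\beta.$$
These two inequalities and (5) prove (b) and (c). ∎

### A.3 Finite precision

**Lemma A.1 (Steering).** *There is $c_0\in(0,1]$ such that, for all $M\le d+1$, all distinct $\zeta_1,\dots,\zeta_M\in\mathcal S$, and arbitrary $\zeta_1',\dots,\zeta_M'\in\mathcal S$, two random layers map every $\zeta_i$ to $\zeta_i'$ with probability at least $c_0$.*

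*Proof.* Choose a linear functional with distinct values on the $\zeta_i$, and order them by these values. For $j<M$, let unit $j$ of the first layer equal $\min\phi$ on $\zeta_1,\dots,\zeta_j$ and $\max\phi$ on the rest. Let the other units be constant.

The $M$ images are affinely independent, so the second layer can give them arbitrary pre-activations. All pre-activations in both layers can be chosen in the interiors of level sets of $\phi$. Hence a nonempty open set of weights works. There are finitely many cases, and $c_0$ is the smallest of their probabilities. ∎

**Lemma A.2 (The head).** *Let the prior be regular. Suppose that $z^L(x)=\zeta_{y^*(x)}$ for fixed affinely independent vectors $\zeta_1,\dots,\zeta_K$. Then the head puts $w$ in $\mathcal G$ with probability at least $e^{-O(\log^2N)}$.*

*Proof.* The logits $\log\big(P_a(y)+\frac1{4N|\mathcal Y|}\big)$ give probabilities at least $e^{-1/(4N)}P_a(y)$. An affine map with coefficients $O(\log N)$ produces these logits at $\zeta_a$, for all $a$.

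On a box of side $\Omega(1/N)$ around these coefficients, each logit changes by at most $1/(4N)$, and each log-probability by at most $1/(2N)$. By regularity, the box has prior probability at least $e^{-O(\log^2N)}$. ∎

*Proof of Proposition 4.1.*

**Existence of the price.** Independence of the layers and Lemma A.1 give
$$
S_M(s+t)\le S_M(s)S_M(t),\qquad S_M(s+t+2)\ge c_0S_M(s)S_M(t).
$$
For the second inequality, the two extra layers steer the images to a set that attains $S_M(t)$.

By the first inequality and Fekete's lemma, $\lambda(M)$ exists and $S_M(t)\ge e^{-\lambda(M)t}$. Iterating the second gives $S_M(j(t+2))\ge(c_0S_M(t))^j$. Since $S_M(0)=1$, the price is finite. Letting $j\to\infty$, we obtain
$$
e^{-\lambda(M)t}\le S_M(t)\le c_0^{-1}e^{-\lambda(M)t}.\tag{7}
$$

**Strict monotonicity.** Let $M\le d$, and fix distinct states $\zeta_1,\dots,\zeta_{M+1}$. For even $s$ with $0\le s\le t-4$, let $E_s$ be the event that:

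- the first $s+2$ layers are injective on these states;
- the next two layers merge the images of $\zeta_M$ and $\zeta_{M+1}$, and send the images of $\zeta_1,\dots,\zeta_M$ onto a fixed set attaining $S_M(t-s-4)$;
- the last $t-s-4$ layers are injective on that set.

The first condition has probability at least $c_0S_{M+1}(s)$, by steering. Hence
$$
\mathbb P_w(E_s)\ge c_0^2S_{M+1}(s)S_M(t-s-4)\ge c_0^2\,e^{-\lambda(M)t}e^{-(\lambda(M+1)-\lambda(M))s}.
$$
The events $E_s$ are disjoint, because their merging times differ. Each implies that the $t$ layers are injective on $\zeta_1,\dots,\zeta_M$. Summing, using (7), and letting $t\to\infty$ gives
$$
\sum_{s\text{ even}}e^{-(\lambda(M+1)-\lambda(M))s}\le c_0^{-3}.
$$
The series converges, so $\lambda(M+1)>\lambda(M)$.

**Property (P1).** The sequence $\kappa_\ell\wedge(K+1)$ is nonincreasing, so there are at most $(L+1)^{K+1}$ possibilities for it. Fix one, and split it into at most $K+1$ constant segments.

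If its value on the segment $(s,t]$ is $M$, then layers $s+1,\dots,t$ are injective on some $M$-subset of $\mathcal S$. By (7), this has probability at most $|\mathcal S|^{K+1}c_0^{-1}e^{-\lambda(M)(t-s)}$. These events are independent across segments. So (P1) holds with
$$J=(K+1)\log\big((L+1)|\mathcal S|^{K+1}/c_0\big).$$

**Property (P2).** By realizability, with positive probability the following holds. Each unit $a\le K$ of layer 1 equals $\max\phi$ where $y^*=a$ and $\min\phi$ elsewhere, and the other units are constant.

Use two more layers to steer these $K$ states to a set attaining $S_K(L-5)$. Require the next $L-5$ layers to be injective on it. Use the last two layers to steer to fixed affinely independent states. Lemma A.2 and (7) now give $\mathbb P_w(\mathcal G)\ge e^{-L\lambda(K)-O(\log^2N)}$. ∎

*Proof of Theorem 4.2.* Take $c_1=h\rho/(2\lambda(K+1))$. By Proposition 3.1(a), (P3) holds with $\mathcal W=\emptyset$. So Proposition 3.2 applies with $\Xi=O(\log^2N)$. It gives the error bound and the value of the Lagrangian.

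On the event in Proposition 3.2(a), consider a layer $\ell>(\Xi+r)/\gamma$. If $\kappa_\ell>K$, monotonicity gives $T\ge\ell$, a contradiction. If $\mathrm{err}\ge\rho$, then $\frac h2N\,\mathrm{err}\ge L\lambda(K+1)\ge\gamma\ell$, again a contradiction. Hence $\mathrm{err}<\rho$, and $\kappa_\ell=K$ by Proposition 3.1(a). ∎

### A.4 Two classes

*Proof of Theorem 5.1.* Use $\kappa_\ell=|z^\ell(\mathcal X)|$ and $\kappa^*=2$, with $\lambda(1)=\lambda(2)=0$ and $\lambda(3)=\gamma=6^{-d}/2$. Sizes are nonincreasing and at least 2, so (P3) is vacuous.

Fix three inputs, and condition on the layers before $\ell$. Among the three values of $u_i^\ell$, at least two are nonpositive or at least two are nonnegative. Negating row $i$ exchanges these two events. So there is a pair of inputs on which $u_i^\ell\le0$ with probability at least $1/6$.

The rows are i.i.d., so with probability at least $6^{-d}$ the whole vector $z^\ell$ vanishes on this pair. The pair then stays merged. A union bound over triples gives
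$$\mathbb P_w(T\ge\ell)\le e^{3m}e^{-2\gamma\ell}.$$
Thus (P1) holds with $e^J=1+e^{3m}/\gamma$.

For (P2), suppose that $u_1^0$ detects $c=\mathbf 1\{y^*=1\}$. Then $-\mathrm{BN}z_1^0$ is negative where $c=1$, and is a positive constant where $c=0$. Take all rows of $W^1$ and $W^2$ sufficiently close to $(-1,0,\dots,0)$. Then $z^1$ vanishes identically where $c=1$, so $z^2$ is constant there. Each $u^2_i$ is close to $\mathrm{BN}c$, so $z^2$ vanishes where $c=0$.

Hence $z^2$ is exactly a function of $c$ with positive prior probability. All later units then equal $\pm\mathrm{BN}c$. This leaves finitely many possibilities for the two distinct states of $z^L$, and Lemma A.2 gives (P2) with $C=O(\log^2N)$. Proposition 3.2(a) concludes the proof. ∎

### A.5 The price of a bit

Assume (2). Norms $\|\cdot\|_2$ are taken in $L^2(p(x))$. Put
$$
G=20L\log\Theta,\qquad Q=(2dL)^{k+2}e^{2(k+1)^2m/d},\qquad\bar\lambda=\lambda(k+1).
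$$
Since $d\ge16$ and $L\ge2$, we have $d^2GL\le m(2dL)^3$. Together with $-\log(1-t)\le2t$ on $[0,1/2]$, this gives
$$
R\ge d^2GLQ,\qquad\bar\lambda\le(k+1)^2/d\le1/4,\qquad\gamma=\lambda(k+1)-\lambda(k)\ge k/d.\tag{8}
$$

**Lemma A.3.** *If $u$ has mean zero and variance one, then $\|u\|_\infty\le e^{m/2}$ and $e^{-m}/2\le\mathrm{sd}(u_+)\le1$.*

*Proof.* The two upper bounds follow from $\|u\|_2=1$. Also
$$\overline{u_+}=\tfrac12\overline{|u|}\ge\frac1{2\|u\|_\infty}\ge\tfrac12e^{-m/2}.$$
The function $u_+$ vanishes at some input, so its variance is at least $e^{-m}(\overline{u_+})^2\ge e^{-2m}/4$. ∎

The **parent** $\pi_\ell(i)$ of unit $i$ in layer $\ell$ is the index of the entry of largest magnitude in its row. Let $\sigma_\ell(i)$ be the sign of that entry. Parents and signs are independent and uniform, and they are independent of the sorted magnitudes of all rows.

Call a layer **clean** if, in every row, the largest magnitude is at least $e^G$ times the second largest. Otherwise call it **dirty**. This depends only on the sorted magnitudes. A row passes the test with probability $(1-G/R)^d$. So layers are dirty independently, with probability
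$$
\epsilon\le d^2G/R\le1/(LQ).\tag{9}
$$

Starting from a layer $s$, define the **ideal units** by
$$
\tilde u^s=u^s,\qquad\tilde u_i^\ell=\sigma_\ell(i)\,\mathrm{BN}\big((\tilde u^{\ell-1}_{\pi_\ell(i)})_+\big).
$$

**Lemma A.4 (Clean layers copy).** *If layers $s+1,\dots,\ell$ are clean, then $\|u_i^\ell-\tilde u_i^\ell\|_\infty\le\eta$ for every $i$.*

*Proof.* For nonconstant $f$ and $g$,
$$\|\mathrm{BN}f-\mathrm{BN}g\|_2\le2\|f-g\|_2/\mathrm{sd}(g).$$
Divide each row by its largest entry. The other entries then contribute at most $de^{-G}$ in $L^2$. By Lemma A.3, the errors $D_\ell=\max_i\|u_i^\ell-\tilde u_i^\ell\|_2$ satisfy
$$D_\ell\le4e^m(D_{\ell-1}+de^{-G}),\qquad D_s=0.$$
Hence $D_\ell\le2d(4e^m)^Le^{-G}$. Passing to the supremum norm costs a factor $e^{m/2}$, which gives at most $\Theta^{L+1}\Theta^{-20L}\le\eta$. ∎

If a standardized function $u$ takes only two values, then $\mathrm{BN}(u_+)=u$. So the ideal descendants of a two-valued unit equal that unit up to sign.

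**Lemma A.5 (Copies become binary).** *Given $u^s$, let $\tau$ be the first $t\ge0$ at which all ideal units of layer $s+t$ are two-valued. Then $\mathbb P(\tau>t)\le2de^m2^{-t}$, and*
$$\mathbb E\,e^{\bar\lambda(\tau+1)}\le2d\,e^{2(k+1)^2m/d}.$$

*Proof.* Condition on the parents, and follow the line of descent from a unit $f$ of layer $s$ to a given unit of layer $s+t$. Let $o_j$ be the product of the first $j$ signs on this line. The $o_j$ are independent uniform signs.

We claim that the $j$-th unit on the line is $o_j\,\mathrm{BN}(\mathrm{clip}_{I_j}f)$, where $\mathrm{clip}_I$ is the projection onto an interval $I$. This holds for $j=1$ with $I_1=[0,\max f]$. Given $I_j$, split it at the mean of $\mathrm{clip}_{I_j}f$. If $o_j=1$, the next ReLU flattens the lower part, and $I_{j+1}$ is the upper part. If $o_j=-1$, then $I_{j+1}$ is the lower part. This proves the claim.

The two parts have disjoint interiors, and $o_j$ is independent of $I_j$. So a given value $f(x)$ is interior to $I_t$ with probability at most $2^{1-t}$. If no value is interior, the unit is two-valued. A union bound over $d$ units and at most $e^m$ inputs gives the tail bound.

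Put $t_0=\lceil\log_2(2de^m)\rceil$. Since $\bar\lambda\le1/4$,
$$
\mathbb Ee^{\bar\lambda(\tau+1)}\le e^{\bar\lambda(t_0+1)}\Big(1+\sum_{j\ge0}e^{(j+1)/4}2^{-j}\Big)\le10\,d^{0.37}e^{1.45\bar\lambda m}.
$$
The stated bound follows from $d\ge16$ and (8). ∎

**Remark A.6.** Suppose that a unit $f$ separates a bit $c$ by a threshold. After possibly negating $f$, choose a positive separating threshold that is not a value of $f$ or one of the countably many split points. Always keep the part containing it. The length of $I_j$ is multiplied by at most $1-e^{-m}$ at each step. So finitely many steps produce $\pm\mathrm{BN}c$, and $\mathrm{BN}c$ detects $c$.

**Lemma A.7 (Features go extinct).** *Let $A_t$ be the number of units in a given layer that have a descendant $t$ layers later. Then*
$$
\mathbb E\exp\sum_{t=1}^L\lambda\big(A_t\wedge(k+1)\big)\le\big(d(L+1)\big)^{k+1}.
$$

*Proof.* Fix one of the at most $(L+1)^{k+1}$ nonincreasing sequences $(\nu_t)$ that $A_t\wedge(k+1)$ can equal. For $j\le\nu_1$, let $t_j=\max\{t:\nu_t\ge j\}$.

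If this sequence occurs, the $j$-th longest surviving initial unit has a descendant at time $t_j$, and these lines of descent are disjoint. There are at most $d^{k+1}$ choices of their endpoints.

Fix the endpoints, and reveal the parents backward in time. Disjointness requires, at each time $t$, that $\nu_t$ distinct units choose distinct parents. This has conditional probability $\prod_{i<\nu_t}(1-i/d)=e^{-\lambda(\nu_t)}$. So the sequence has probability at most $d^{k+1}\exp(-\sum_t\lambda(\nu_t))$. Summing over the sequences proves the lemma. ∎

*Proof of Proposition 5.2.* Condition on the front end and on all sorted magnitudes. Split the layers into runs. A run starts at layer $0$ or at a dirty layer, and continues through the clean layers that follow.

Consider a run starting at $s$, and condition also on the layers up to $s$. Extend its parents and signs indefinitely by independent copies. The time $\tau$ of Lemma A.5 is a stopping time. So the counts $A_t$ started from layer $s+\tau$ are independent of $\tau$.

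By Lemma A.4, $\kappa_{s+\tau+t}\le A_t$ as long as layer $s+\tau+t$ belongs to the run. The run therefore contributes at most
$$
\bar\lambda(\tau+1)+\sum_{t=1}^L\lambda\big(A_t\wedge(k+1)\big)
$$
to the sum in (P1). By Lemmas A.5 and A.7, the exponential of this contribution has conditional expectation at most $Q$.

Integrate the runs from last to first, and then average over the set of dirty layers. By (9), the expectation in (P1) is at most
$$
\mathbb E_w\,Q^{1+\#\{\text{dirty layers}\}}\le Q(1+\epsilon Q)^L\le eQ\le R/2.\qquad∎
$$

### A.6 Emergence of disentanglement

We must rule out networks that hide the label in differences smaller than $\eta$ and amplify them later. Define the gain of a layer by
$$
\Lambda_\ell=\max_i\frac{\sum_j|W_{ij}^\ell|}{\mathrm{sd}\big(\sum_jW_{ij}^\ell z_j^{\ell-1}\big)}.
$$
Lemma A.3 gives $\Lambda_\ell\ge1$. For all inputs $x,x'$,
$$
\max_i|u_i^\ell(x)-u_i^\ell(x')|\le\Lambda_\ell\max_j|u_j^{\ell-1}(x)-u_j^{\ell-1}(x')|.\tag{10}
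$$

**Lemma A.8 (Amplification is expensive).** *The set $\mathcal W=\{\prod_{\ell=1}^L\Lambda_\ell>\Theta^{10L}\}$ has prior probability at most $e^{-L}$.*

*Proof.* Condition on the layers before $\ell$, and drop the layer indices. By Cauchy–Schwarz,
$$
\mathrm{sd}(W_i\cdot z)\ge\frac{|\mathrm{Cov}(W_i\cdot z,z_j)|}{\mathrm{sd}(z_j)}=\mathrm{sd}(z_j)\,|W_{ij}-a_{ij}|,
$$
where $a_{ij}$ does not depend on $W_{ij}$.

Suppose that row $i$ has gain greater than $t\ge\Theta$, and let $j$ be its parent. Lemma A.3 gives
$$|1-a_{ij}/W_{ij}|<\Theta/(2t)\le1/2.$$
This confines $\log|W_{ij}|$ to an interval of length at most $3\Theta/(2t)$, determined by the other weights. A union bound over $i$ and $j$ gives
$$\mathbb P(\Lambda_\ell>t)\le\frac{3d^2\Theta}{2tR}\le\frac\Theta t.$$
So $\Lambda_\ell^{1/2}$ has conditional expectation at most $2\sqrt\Theta$. By Markov's inequality, $\mathbb P_w(\mathcal W)\le(2\sqrt\Theta)^L\Theta^{-5L}\le e^{-L}$. ∎

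*Proof of Theorem 5.3.* Proposition 5.2 gives (P1). We check the other two properties.

**Property (P3).** Use the set $\mathcal W$ of Lemma A.8, which has probability at most $e^{-L\bar\lambda}$. Let $w\notin\mathcal W$, let layer $\ell$ be a code $c$, and suppose that $c(x)=c(x')$. By (10), in layer $\ell$ and in every later layer, the units at $x$ and $x'$ differ by at most
$$
2\eta\,\Theta^{10L}=2\Theta^{-8L}\le e^{-L}.\tag{11}
$$
The logits differ by at most $2d\omega\Theta^{-8L}\le2\Theta^{-7L}$. Since $\delta=2/3$, the code $c$ is decisive.

A code with fewer than $k$ bits takes at most $2^{k-1}<K$ values. In that case $\mathrm{err}\ge\rho$ by Proposition 3.1(a). The assumption on $N$ and (8) then give (P3).

**Property (P2), the trunk.** Put $c_j=b_j(y^*)$. Each $c_j$ is nonconstant, because $K>2^{k-1}$. Impose the following conditions.

1. The unit $u_j^0$ detects $c_j$ for every $j\le k$. This has probability $e^{-C_0}$.
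2. All layers are clean. By (9), this has probability at least $1/2$.
3. For every $j\le k$, unit $j$ of layer $L$ descends from unit $j$ of layer $0$. This has probability $e^{-(L-1)\lambda(k)}d^{-k}$.
4. On each of these $k$ disjoint lines the first sign is negative, and the last sign is as specified next. This has conditional probability $4^{-k}$.

By the definition of a detector, $(-\mathrm{BN}z_j^0)_+$ is a positive multiple of $1-c_j$. So from layer 2 on, the ideal units on line $j$ equal $\pm\mathrm{BN}c_j$. We choose the last sign to make this $+\mathrm{BN}c_j$.

By Lemma A.4, $z_j^L$ is then within $\eta$ of $(\mathrm{BN}c_j)_+=\alpha_jc_j$, where $\rho^{1/2}\le\alpha_j\le\rho^{-1/2}$.

**Property (P2), the head.** Put $A=\rho\omega$. Give class $y$ the weight $A(2b_j(y)-1)/\alpha_j$ on each unit $j\le k$, and the bias $-A(1+\sum_jb_j(y))$. On the ideal units these parameters give the logit
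$$-A\big(1+\mathrm{Hamming}(c(x),b(y))\big),$$
so the correct class wins by at least $A$. Since $(k+1)\rho\le K\rho\le1$, all $K(k+1)$ parameters have magnitudes in $[\rho^2\omega,\omega]$.

Allow each of them to be multiplied by a factor in $[e^{-\theta},1]$, where $\theta=1/(16(2k+1))$. This moves each logit by at most $A/16$. Each allowed interval lies in the support of the prior, since $\rho\ge e^{-m}$ and $R\ge2m+1$. It has probability $\theta/(2R)\ge R^{-2}$.

Require all other head weights to have magnitude at most $\omega e^{-G}$. This has probability at least $1-KdG/R\ge1/2$. These weights and the error $\eta$ together move each logit by at most
$$\omega(de^{m/2}e^{-G}+k\eta)\le A/16.$$

The correct class still wins by at least $A/2\ge\log(KN)$. It therefore has probability at least $1/(1+1/N)\ge e^{-1/N}$, and $w\in\mathcal G$. Since $4(4d)^k\le R$, property (P2) holds with
$$C=C_0+\big(2K(k+1)+1\big)\log R.$$

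**Conclusion.** We have $J+C+1/\beta+\log2\le\Xi$ and $\gamma\ge k/d$. By Proposition 3.2(a), with probability at least $1-e^{-r}$, both $\mathrm{err}\le e_r$ and $T\le T_r$ hold.

Since $T_r<L$, we have $w\notin\mathcal W$, so every code is decisive. The assumption on $N$ and $T_r<L$ also give $e_r<\rho\le1/2$. Proposition 3.1(c) now proves (3).

Finally, if $\ell>T_r$, one of the first $\ell$ layers is a $k$-bit code, and (11) proves (c). ∎

### A.7 Cost of the front end

*Proof of Proposition 5.4.* Rescale each row of the subnetwork so that its largest magnitude is $\omega$. This does not change its units. Detection is an open condition, and $\mathrm{BN}$ is continuous at nonconstant functions. So there is $\theta>0$, depending only on the subnetwork and the data, such that detection persists under two changes:

- each nonzero weight is multiplied by a factor in $[e^{-\theta},1]$;
- each sum entering a normalization is perturbed by at most $\theta\omega$ in supremum norm.

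For large $L$, the intervals in the first condition lie in the support of the prior. That condition then has probability $(\theta/2R)^{s_0}$.

For large $L$, the second condition holds whenever all other weights in these rows have magnitude at most $\omega e^{-G}$. This follows from Lemma A.3 and the boundedness of the inputs. There are at most $s_0$ such rows, so this event has probability at least $(1-dG/R)^{s_0}\ge2^{-s_0}$.

Therefore $C_0\le s_0\log(4R/\theta)$. ∎

## Appendix B. Q&A

**Does the assumption on the front end build in the conclusion?** It is used only to bound the evidence from below in (P2). Other networks fit the data equally well while carrying nuisances to the last layer. The theorems show that $q^*$ gives them little mass, whichever front end they use.

**Why use the divergence from a fixed prior, and not the mutual information $I(w;\mathcal D)$?** A trunk frozen at an injective map has no mutual information with the dataset, and it discards nothing. So $I(w;\mathcal D)$ cannot make the trunk remove nuisances. The divergence from a fixed factorized prior is the upper bound on $I(w;\mathcal D)$ that Achille and Soatto optimize in practice.

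**Does this contradict the networks that do not compress?** It does not, because some mechanism has to merge inputs. In exact arithmetic, a square layer with a strictly increasing activation is almost surely injective, and it loses no Shannon information. In our theorems the merging comes from finite precision, or from the flat half of the ReLU after centering.

**Why is the total correlation computed on the code?** A normalized layer has no constant units. If $d>k$ such units are functions of $k$ bits, they cannot be jointly independent. Theorem 5.3 shows that, for $2^k$ equiprobable classes, essentially their only dependence is duplication up to sign. It does not claim that the bits coincide with any prescribed attributes of the data.
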